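# Inadmissibility of Gross-Exposure Constrained Minimum-Variance Portfolios under Normal Returns: From Four Assets to Vast Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on gross exposure is often used as a substitute for shrinking the sample covariance matrix. We ask whether the resulting minimum-variance portfolio can still be beaten, for every covariance matrix, by a rule that obeys the same bound. Assume independent normal returns, at least ten observations and any finite bound $c\ge1$, where $c=1$ forbids short sales. Among rules based on the sample covariance matrix, we prove that the sample portfolio is admissible if and only if there are at most three assets. With four or more assets, some rule has strictly smaller expected actual risk for every positive definite covariance matrix. The number of assets may exceed the sample size by any amount, and ties may be broken in any way. Whenever the bound is active, the better rule holds the same assets with the same signs. When the sample size exceeds the dimension of the constraint set by at least two, we also settle the question for every polytope of constraints: the sample portfolio is admissible exactly when the dimension is at most two. The better rule is shown to exist. We do not give a formula for it or quantify its gain.

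## 1. Introduction

The portfolio theory of Markowitz (1952) needs a covariance matrix, and its allocations react strongly to errors in that matrix. Two remedies are common. The first changes the estimate, for example by shrinkage (Ledoit and Wolf, 2004). The second keeps the sample covariance matrix and restricts the weights.

Jagannathan and Ma (2003) found that the second remedy seems to make the first unnecessary. In their data, once short sales were banned, the sample covariance matrix did as well as more refined estimators. Fan, Zhang and Yu (2008) gave a theoretical explanation. Under the gross-exposure constraint $\|w\|_1\le c$, the excess risk is at most $2c^2$ times the largest entrywise estimation error, however many assets there are. Brodie et al. (2009) and DeMiguel et al. (2009) studied related constraints. These results show that the constrained sample portfolio is good. They leave open whether another rule, obeying the same constraint, is better for every covariance matrix.

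Without constraints the answer is known. Least squares with three or more normal regressors is inadmissible (Stein, 1960; Baranchik, 1973). Frahm and Memmel (2010) constructed rules that dominate the sample global minimum-variance portfolio for $p\ge4$ assets and $n\ge p+2$ observations. Such rules shrink toward a reference portfolio, and their analysis uses the freedom to move in every direction. A gross-exposure bound removes that freedom.

The evidence on bounded decision sets points the other way. When only a normal mean in the objective is unknown, the plug-in decision is admissible for a linear objective over a ball (Davarnia and Cornuéjols, 2017). Basu, Nguyen and Sun (2021) proved admissibility for linear objectives over every compact set. For quadratic objectives they proved it over balls, and over boxes of dimension at most four, and they suggested that compact constraints always remove Stein's paradox in that model. Classical inadmissibility results for constrained estimators, such as Charras and van Eeden (1991), assume that the true parameter satisfies the constraint. Here the constraint may be wrong. Bianchi and Carvalho (2011) gave simulation and empirical evidence that constrained portfolios are suboptimal relative to a Bayesian allocation model.

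We show that, under normal returns, a gross-exposure bound leaves the threshold of four assets unchanged. For $n\ge10$ and every finite $c\ge1$, the constrained sample portfolio can be strictly improved at every positive definite covariance matrix as soon as $p\ge4$. With two or three assets, no rule based on the sample covariance matrix improves it. The result includes vast portfolios, for which the sample covariance matrix is singular and the empirical risk can be zero. The improvement keeps the sparsity that makes the constraint attractive, since it only reweights the selected positions.

Section 2 states the results and Section 3 explains the argument. All proofs are in the Appendix.

## 2. Risk minimization with gross-exposure constraints

### 2.1 Portfolio rules and their risks

Throughout, the return vectors $R_1,\dots,R_n$ are independent $N_p(\mu,\Sigma)$. Both parameters are unknown, $\Sigma$ is positive definite, and $\hat\Sigma$ is the sample covariance matrix. Let $K$ be a polytope in the budget hyperplane $\{w:w^T\mathbf 1=1\}$. The main example is

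$$K_c=\{w:\ w^T\mathbf 1=1,\ \|w\|_1\le c\},\qquad 1\le c<\infty,$$

which has dimension $p-1$. Adding position limits or sector constraints gives another polytope. The *sample portfolio* is

$$\hat w\in\operatorname*{argmin}_{w\in K}\,w^T\hat\Sigma w, \tag{2.1}$$

with ties broken by any measurable function of $\hat\Sigma$.

A *rule* is a measurable function $\delta(\hat\Sigma)$ with values in $K$. Its expected actual risk is

$$R(\Sigma,\delta)=E_\Sigma\{\delta^T\Sigma\,\delta\}.$$

The sample portfolio is *admissible* if no rule has risk at most $R(\Sigma,\hat w)$ for all $\Sigma$ and strictly smaller risk for some $\Sigma$.

We use a strong form of the opposite property. Call $\hat w$ *improvable within its face* if there is a rule $\tilde w$ such that $\tilde w$ and $\hat w$ almost surely lie in the relative interior of the same face of $K$, and

$$R(\Sigma,\tilde w)<R(\Sigma,\hat w)\qquad\text{for every positive definite }\Sigma. \tag{2.2}$$

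For $K=K_c$, the face condition has a direct meaning. Whenever $\|\hat w\|_1=c$, the two portfolios have the same gross exposure, the same set of long positions and the same set of short positions.

### 2.2 General linear constraints

**Theorem 1.** *Let $K$ be a polytope of dimension $d\ge1$ in the budget hyperplane, and let $n\ge d+2$.*

*(i) If $d\ge3$, then $\hat w$ is improvable within its face.*

*(ii) If $d\le2$, every rule $\delta$ with $R(\Sigma,\delta)\le R(\Sigma,\hat w)$ for all $\Sigma$ equals $\hat w$ almost surely. In particular, $\hat w$ is admissible.*

Only the dimension of $K$ matters. The polytope may be arbitrarily small and need not contain the global minimum-variance portfolio. Boxes of dimension three or four are covered by part (i), although the plug-in decision over such a box is admissible in the model of Basu, Nguyen and Sun (2021). The difference is that here the quadratic term of the objective is estimated too.

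### 2.3 Vast portfolios

When $p\ge n$, the matrix $\hat\Sigma$ is singular, and (2.1) can have a continuum of solutions with zero empirical risk. No choice among them restores admissibility.

**Theorem 2.** *Let $p\ge n\ge10$ and $K=K_c$ with $1\le c<\infty$. For every way of breaking ties, $\hat w$ is improvable within its face. The improved rule can be taken equal to $\hat w$ whenever (2.1) has more than one solution.*

The number ten comes from the construction in the proof and is not claimed to be minimal. Applying Theorem 1 when $p<n$ and Theorem 2 otherwise gives the following.

**Corollary 1.** *Let $n\ge10$, $p\ge2$ and $1\le c<\infty$. Among $K_c$-valued rules based on $\hat\Sigma$, the sample portfolio is admissible if and only if $p\le3$.*

## 3. The source of the improvement

### 3.1 A regression formulation

Following Fan, Zhang and Yu (2008), we write risk minimization as regression. Put $m=n-1$. Then $m\hat\Sigma=X_0^TX_0$, where the $m$ rows of $X_0$ are independent $N_p(0,\Sigma)$.

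Take a vertex $v$ of $K$ and a $p\times d$ matrix $V$ whose columns form a basis for the directions of $K$. Write $w=v-Vb$, $Y=X_0v$ and $Z=X_0V$. Problem (2.1) becomes

$$\hat b\in\operatorname*{argmin}_{b\in P}|Y-Zb|^2, \tag{3.1}$$

where $P\subset\mathbb R^d$ is a full-dimensional polytope with a vertex at $0$. Let $A$ be the covariance matrix of a row of $Z$, let $\beta$ be the population regression coefficient and let $\sigma^2$ be the residual variance. The actual risk of $b$ is

$$\sigma^2+(b-\beta)^TA(b-\beta). \tag{3.2}$$

Every triple $(A,\beta,\sigma^2)$ with $A$ positive definite and $\sigma^2>0$ occurs. Theorem 1 is therefore also a statement about the constrained form of the lasso. With centered normal regressors of unknown covariance and more observations than regressors, it is admissible for prediction, among estimators in the same $\ell_1$ ball, exactly when there are at most two regressors.

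### 3.2 Outline of the argument

By the criterion of Stein (1955) and Farrell (1968), it is enough to show that $\hat b$ is not nearly Bayes for any finite prior that gives unit mass to a fixed covariance matrix. Given a prior, the posterior risk is a quadratic function of $b$, with matrix $M$.

If $\hat b$ is nearly Bayes, it nearly satisfies the posterior first-order conditions on each face of $P$. Comparing the faces that meet at a vertex forces $M$ to be close to a scalar multiple $\phi Z^TZ$. An integration by parts of Stein–Haff type (Haff, 1979) then shows that $\phi$ is nearly constant when the data are stretched by a matrix of determinant one.

For a finite prior, however, $\phi$ tends to zero under such stretching. The rule must therefore lose something in each direction of stretching. There are so many directions that the total loss stays bounded away from zero. This is in the spirit of Brown's (1971) link between inadmissibility and transience. Here the escape to infinity takes place in the shape of the covariance matrix, which a bound on the weights does not restrict.

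For vast portfolios there is a further obstacle. A prior may concentrate near singular matrices, so $M$ has no uniform smoothness as the row space of the data varies. We select row spaces that expose enough faces to involve every asset, and carry out the comparison against smooth test functions.

## 4. Conclusion

Under normal returns, with at least ten observations and four assets, no finite gross-exposure bound makes the sample portfolio admissible. This remains true however large the number of assets is relative to the sample size.

The result is compatible with the findings of Jagannathan and Ma (2003), because the uniform gain may be small. Finding an explicit improved rule, and determining how large the gain can be, remain open. So do the cases with $p\ge n$ and $n<10$.

## Appendix A: Proofs

We work in the coordinates of Section 3.1. Put $X=(Y,Z)$, with rows $x_1,\dots,x_m$, and $W=Z^TZ$. From now on $\Sigma$ denotes the covariance matrix of a row of $X$. Norms are Euclidean or Frobenius. Constants $C$ may depend on $m$, $d$ and $P$, but never on a prior.

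Let $\Omega$ be the set of $X$ for which (3.1) has a unique solution. On $\Omega$, let $T(X)$ be the face of $P$ that contains $\hat b$ in its relative interior. Both are invariant under the maps $X\mapsto sOX$, where $s>0$ and $O$ is orthogonal.

Let $\mathcal D$ consist of the rules that equal $\hat b$ off $\Omega$ and that, on $\Omega$, are invariant under these maps and take values in $T(X)$. Write $\Delta(\Sigma,\delta)$ for the risk of $\hat b$ minus the risk of $\delta$. A *prior* is a finite list $\Sigma_0=I,\Sigma_1,\Sigma_2,\dots$ with weights $\pi_i\ge0$. Its *gap* is

$$\mathcal G=\sup_{\delta\in\mathcal D}\sum_i\pi_i\Delta(\Sigma_i,\delta).$$

We need two lemmas. The first is a version of the Stein–Farrell criterion.

**Lemma 1.** *If $\pi_0\le C\mathcal G$ for all priors, then $\hat w$ is improvable within its face.*

*Proof of Lemma 1.* The set $\mathcal D$ is bounded, closed and convex in $L^2$ under $\Sigma_0$, and hence weakly compact. The laws of $X$ are mutually absolutely continuous and $P$ is bounded. Thus each $\Delta(\Sigma,\cdot)$ is concave and norm continuous on $\mathcal D$, and so weakly upper semicontinuous.

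Fix a finite list. Apply the minimax theorem (Sion, 1958) to $\sum_i\pi_i\Delta(\Sigma_i,\delta)-\pi_0/C$, with $\pi$ in the simplex. It gives a $\delta$ with $\Delta(\Sigma_0,\delta)\ge1/C$ and $\Delta(\Sigma_i,\delta)\ge0$ for all $i$. By the finite intersection property, one $\delta$ has these properties for all $\Sigma$. It differs from $\hat b$ with positive probability.

The midpoint $(\delta+\hat b)/2$ lies in the relative interior of the same face as $\hat b$. By (3.2), its risk reduction is

$$\tfrac12\Delta(\Sigma,\delta)+\tfrac14E_\Sigma(\delta-\hat b)^TA(\delta-\hat b)>0 .\qquad\square$$

Fix a prior. Let $(A_i,\beta_i,\sigma_i^2)$ correspond to $\Sigma_i$, and let $\varphi_i$ be the density of $X$ under $\Sigma_i$. Put $N=m(d+1)/2$ and

$$Q_i=\operatorname{tr}(X\Sigma_i^{-1}X^T)=\operatorname{tr}(ZA_i^{-1}Z^T)+\frac{|Y-Z\beta_i|^2}{\sigma_i^2},\qquad \kappa_i=\pi_i\int_0^\infty s^{2N-1}\varphi_i(sX)\,ds .$$

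Each $\kappa_i$ is a constant multiple of $Q_i^{-N}$. Define

$$M=\sum_i\kappa_iA_i,\qquad G=\sum_i\kappa_iA_i\beta_i,\qquad H=2N\sum_i\kappa_i/Q_i,$$

and $q(b)=b^TMb-2G^Tb$. Let $\gamma(X)=q(\hat b)-\min_{b\in T(X)}q(b)$ on $\Omega$, and $\gamma=0$ elsewhere. All these functions are invariant under $X\mapsto OX$.

Suppose that $T$ is a face containing $0$ and that $Z$ is injective on its span. Let $b_T$ be the least-squares solution on that span, let $\Pi_T$ be the orthogonal projection onto it, and put

$$\Psi_T=\Pi_T(G-Mb_T).$$

Finally, $\mathcal L_{jk}=x_k\cdot\nabla_{x_j}$ is the derivative that corresponds to adding a multiple of row $k$ to row $j$.

**Lemma 2.**

*(a) If $\omega\ge0$ and $\int_0^\infty\omega(sX)\,ds/s\le1$ almost everywhere, then $\int\gamma\omega\,dX\le\mathcal G$. Equality holds if the first integral equals one almost everywhere.*

*(b) For $h$ in a fixed compact subset of $GL_m$, the values of $\operatorname{tr}M$, $H$ and $\operatorname{tr}W$ at $hX$ are within constant factors of their values at $X$. The derivatives in $h$ of $M$, $H$ and $\operatorname{tr}W$, of any fixed order, are bounded by $C\operatorname{tr}M$, $CH$ and $C\operatorname{tr}W$ respectively. Also $H\le2N\operatorname{tr}M/\operatorname{tr}W$.*

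*(c) If $T(X)=T$ and $\hat b$ is at distance at least $\eta$ from the relative boundary of $T$, then $|\Psi_T|\le\gamma/\eta+\eta\operatorname{tr}M$.*

*(d) For a smooth scalar function $\phi(X)$, put $D=M-\phi W$, $F=G-\phi Z^TY$ and*

$$\mathcal E_{jk}=\frac{\partial F_k}{\partial Y_j}+\sum_l\frac{\partial D_{lk}}{\partial Z_{jl}}.$$

*With $\mathcal L\phi$ denoting the $m\times m$ matrix $(\mathcal L_{jk}\phi)$,*

$$(\mathcal L\phi)Z+\mathcal E=-\{H+(d+2)\phi\}Z. \tag{A.1}$$

*Proof of Lemma 2.* (a) Suppose that the integral equals one. Insert it in each expectation and rescale $X$. For $\delta\in\mathcal D$ this gives

$$\sum_i\pi_i\Delta(\Sigma_i,\delta)=\int\{q(\hat b)-q(\delta)\}\,\omega\,dX.$$

The pointwise minimizer of $q$ on $T(X)$ is unique and invariant, so it defines a member of $\mathcal D$. This proves equality. A smaller $\omega$ can be enlarged to one with integral one.

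(b) Both $Q_i(hX)$ and $\operatorname{tr}W(hX)$ have the form $\operatorname{tr}(hBh^T)$ with $B$ positive semidefinite. The first two claims follow term by term. The last follows from $Q_i\ge\operatorname{tr}W/\operatorname{tr}A_i$.

(c) Moving $\hat b=b_T$ a distance $\eta$ in the direction $\Psi_T$ gives $\gamma\ge2\eta|\Psi_T|-\eta^2\operatorname{tr}M$.

(d) We have $\Sigma_i\nabla_{x_j}\kappa_i=-2N\kappa_ix_j/Q_i$. Summing over $i$,

$$\frac{\partial G_k}{\partial Y_j}+\sum_l\frac{\partial M_{lk}}{\partial Z_{jl}}=-HZ_{jk}. \tag{A.2}$$

Substituting $M=\phi W+D$ and $G=\phi Z^TY+F$ gives (A.1). $\square$

Parts (b)–(d) hold with the same constants after any linear change of the coordinates $b$.

### Proof of Theorem 1(i)

Here $m\ge d+1$. For $y\in\mathbb R^d$ and $g\in GL_d$, let $X(y,g)$ have first $d$ rows $(y,g)$, next row $(1,0,\dots,0)$, and all other rows zero. Put $\Gamma(g)=\int\gamma(X(y,g))\,dy$, which is invariant under $g\mapsto Og$.

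In Lemma 2(a), take $\omega$ to be a function of the distance from $Y$ to the column space of $Z$. Polar decomposition of $Z$ and the homogeneity of $\gamma$ give

$$\mathcal G=C\int\Gamma(g)\,|\det g|^{m-d}\,dg. \tag{A.3}$$

We use $\phi=\operatorname{tr}(W^{-1}M)/d$, which does not depend on the coordinates $b$. Write $\phi(g)$ for its value at $X(0,g)$.

**Step 1: Stretching the polytope.** Choose distinct facets $T_0,T_1$ through $0$ and points $z_0,z_1$ in their relative interiors. Choose coordinates in which $e_1,\dots,e_{d-1}$ span $T_0$, $e_{d-1}=z_0$ and $e_d=z_1-\tau z_0$.

The inner normal of $T_0$ has positive last coordinate. The inner normal of any other facet through $0$ has positive $(d-1)$th coordinate. We fix $\tau>0$ so large that its last coordinate is negative.

Write $b=(b',b_{d-1},b_d)$, and let $S_1,S_2,\dots$ be the facets of $T_0$ through $0$. The span of $S_j$ is $\{b_d=0,\ b_{d-1}=\alpha_j^Tb'\}$ for some $\alpha_j$. The tangent cone of $T_0$ at $0$ is given by $b_{d-1}\ge\alpha_j^Tb'$ for all $j$, and it contains no line. Hence the differences $\alpha_j-\alpha_k$ span $\mathbb R^{d-2}$.

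For $t\ge t_0$, with $t_0$ large, put

$$r=e^{-t},\quad \ell=r^{3(d+2)},\quad L=\ell^{-1/(d-2)},\quad a=\operatorname{diag}(L,\dots,L,1,\ell).$$

Then $\det a=1$. We consider $g=a\nu$, with $\nu$ in a small ball $\mathcal N$ about $I$. Three facts hold uniformly in $t$ and $\nu$.

1. The polytope $gP$ contains $\operatorname{diag}(1,\dots,1,\ell)B$ for a fixed ball $B$. Indeed, $\nu P$ contains a fixed ball about the interior point $(z_0+z_1)/2$. This point has $b'=0$, so stretching $b'$ only enlarges the ball.

2. For $T\in\{T_0,T_1,S_1,S_2,\dots\}$, the face $gT$ contains a relative ball of radius $1/C$ within distance $C$ of $0$. The facet $\nu T_j$ is a graph of bounded slope over the first $d-1$ coordinates. Its domain contains a fixed ball centered on $\{b'=0\}$, which stretching enlarges. The face $\nu S_j$ is a graph of bounded slope over $b'$. Its domain is convex and contains $0$ and a fixed ball, so dilation by $L$ retains that ball.

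3. The normal cone of $gP$ at each of these faces also contains such a relative ball. For a facet the cone is a ray. For $gS_j$ it is a planar cone whose two unit generators tend to $e_d$ and $-e_d$.

**Step 2: First-order conditions.** Fix $g=a\nu$ and use $gb$ as coordinates. At $X(y,g)$ we then have $W=I$, and $\hat b$ is the Euclidean projection of $y$ onto $gP$. We keep the names of the faces.

In these coordinates, $\sigma_i^2Q_i$ is $|y-\beta_i|^2$ plus a constant that is at least one. Thus

$$|\nabla_y^k\kappa_i|\le C(1+|y-\beta_i|)^{-k}\kappa_i .$$

It follows that on $|y|\le1$ the matrix $M$, and all derivatives of $M$ and $G$ of a fixed order $k\ge1$, are bounded by $C\phi(g)$.

Take $\eta=\ell^{4/3}$, so that $\eta=o(r\ell)$. By facts 2 and 3, for each listed face $T$, Lemma 2(c) applies for all $y\in rB_T$. Here $B_T$ is a ball of radius $1/C$ within distance $C$ of $0$. By fact 1, it applies to the full face on $r\operatorname{diag}(1,\dots,1,\ell)B_P$, for another such ball $B_P$.

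Each of these sets has volume at least $r^d\ell/C$. So the average of $|\Psi_T|$ over it is at most $Cr\vartheta$, where

$$\vartheta=r^{-1}\{\eta^{-1}r^{-d}\ell^{-1}\Gamma(g)+\eta\,\phi(g)\}.$$

Now $\Psi_T(y)=\Pi_T\{G(y)-M(y)\Pi_Ty\}$. Fix $k$ with $r^k\le\eta$ and replace $\Psi_T$ by its Taylor polynomial at $0$ of degree $k-1$. The error on these sets is at most $C\eta\phi(g)$. After rescaling, equivalence of norms on polynomials bounds the derivative at $0$. With $J$ the Jacobian matrix of $G$ at $y=0$, and $M=M(0)$, we obtain

$$|\Pi_T(J-M\Pi_T)|\le C\vartheta\ \text{ for the listed faces},\qquad |J-M|\le C\vartheta/\ell. \tag{A.4}$$

**Step 3: The matrix $M$ is nearly scalar.** We claim that, for $t_0$ large and $\mathcal N$ small, (A.4) implies

$$|M-\phi I|+|J-\phi I|\le C\vartheta/\ell=Cr\{\ell^{-11/3}\Gamma(g)+r^d\phi(g)\}. \tag{A.5}$$

Otherwise there is a sequence of instances of (A.4) with $t\to\infty$, $\nu\to I$ and $\vartheta/\ell=o(|M-\phi I|)$. Along a subsequence, $E=(J-\phi I)/|M-\phi I|$ tends to a symmetric matrix $\bar E$ of trace zero and norm one.

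Suppose that the span of a listed face is the graph of a matrix $\Lambda$. Multiply the first matrix in (A.4) by tangent vectors on the left and normal vectors on the right. In the corresponding block form,

$$E_{12}-E_{11}\Lambda^T+\Lambda^TE_{22}-\Lambda^TE_{21}\Lambda^T=o(\ell). \tag{A.6}$$

For $T_0$ and $T_1$, the ratio $\Lambda/\ell$ tends to $0$ and to $e_{d-1}^T/\tau$ respectively. For $S_j$, the product $L\Lambda$ tends to the matrix with rows $\alpha_j^T$ and $0$. Taking limits in (A.6) for both block forms shows that $\bar E=\operatorname{diag}(E',s_1,s_2)$, with $s_1$ and $s_2$ scalars.

Subtract the equations for $T_0$ and $T_1$ and divide by $\ell$. The limit gives $s_1=s_2$. Subtract the equations for $S_j$ and $S_k$ and multiply by $L\le1/\ell$. The limit gives $E'(\alpha_j-\alpha_k)=s_1(\alpha_j-\alpha_k)$. Hence $\bar E=s_1I$, which is impossible. This proves (A.5).

**Step 4: A differential inequality.** Keep the coordinates of Step 2, and let $D(h)$ be the value of $M-\phi W$ at $X(0,hg)$. It depends only on $h^Th$. By Lemma 2(b), its second derivatives near $h=I$ are bounded by $C\phi(g)$.

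Write $\operatorname{ave}$ for the average over upper triangular $h$ with $|h-I|\le r$. These matrices parametrize $h^Th$ locally, so Taylor's formula gives

$$|\nabla D(I)|\le C\{r^{-1}\operatorname{ave}|D(h)|+r\phi(g)\}.$$

For such $h$ we have $hg=a(a^{-1}ha)\nu$ and $|a^{-1}ha-I|\le r$. Therefore (A.5) applies at $hg$ whenever $\nu$ lies in the concentric ball $\mathcal N'$ of half the radius.

At the present point, (A.1) says that $\mathcal L_{jj}\phi+\mathcal E_{jj}$ is the same for all $j\le d$. Moreover, $\mathcal E_{jj}$ equals $J_{jj}-\phi$ plus a sum of entries of $\nabla D(I)$. Since $\det a=1$, the derivative $\partial_t\phi(a\nu)$ is a combination of the $\mathcal L_{jj}\phi$ with constant coefficients that sum to zero. Hence, for $\nu\in\mathcal N'$,

$$|\partial_t\phi(a\nu)|\le Cr\,\phi(a\nu)+C\ell^{-11/3}\{\Gamma(a\nu)+\operatorname{ave}\Gamma(ha\nu)\}. \tag{A.7}$$

**Step 5: Counting directions.** Suppose that $g$ and $Og$ both lie in $a\mathcal N$, with $O$ orthogonal. Then $a^{-1}Oa$ is close to $I$. Its diagonal is that of $O$, so $O$ is close to $I$, and $|O_{kj}|\le a_k/a_j$ for $k>j$.

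The subdiagonal entries are local coordinates on the orthogonal group. Such matrices $O$ therefore have Haar measure at most $C\prod_{j<k}a_k/a_j=C\ell^{d+1}$. Average the indicator of $a\mathcal N$ over the orthogonal group and use (A.3) to get

$$\int_{\mathcal N}\Gamma(a\nu)\,d\nu\le C\ell^{d+1}\mathcal G .$$

By a change of variables, the same bound holds for $\int_{\mathcal N'}\Gamma(ha\nu)\,d\nu$.

The prior is finite, so $\phi(a\nu)=O(\ell^{-2}L^{-2N})\to0$ as $t\to\infty$. Apply Gronwall's inequality to (A.7) backward from infinity, and integrate over $\mathcal N'$:

$$\int_{\mathcal N'}\phi(a(t_0)\nu)\,d\nu\le C\mathcal G\int_{t_0}^\infty\ell^{\,d+1-11/3}\,dt .$$

The last integral is finite because $d\ge3$. The left side is at least the contribution of $\Sigma_0$, which is a fixed positive multiple of $\pi_0$. Lemma 1 completes the proof. $\square$

### Proof of Theorem 1(ii)

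We use the method of Blyth (1951), with a truncation step in the spirit of Brown and Hwang (1982).

Restrict attention to $\sigma=1$ and $\det A=1$. If $p>d+1$, complete $(v,V)$ to a basis and let the additional data columns be independent standard normal. Integrals below then include an expectation over those columns.

Let $dA$ be the $SL_d$-invariant measure on $\{\det A=1\}$, which is a point mass when $d=1$. For $0<\epsilon\le1/2$, integrate the risks against the measure

$$\exp\{-\epsilon(\operatorname{tr}A^{-1}+|\beta|^2)/2\}\,dA\,d\beta,$$

which has finite moments of all orders. Put $z=Z^TY$, $W_u=W+uI$ and $q_u(b)=b^TW_ub-2z^Tb$.

Given the data, $A$ and $\beta$ are independent. The mean of $\beta$ is $W_\epsilon^{-1}z$, and by invariance the mean of $A$ is proportional to $W_\epsilon$. Up to a constant factor and a term free of $b$, the integral of the loss times the likelihood is therefore $k_\epsilon q_\epsilon(b)$, where

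$$k_\epsilon=\psi(\det W_\epsilon)\exp\{-(|Y|^2-z^TW_\epsilon^{-1}z)/2\}.$$

Here $\psi(x)=x^{-3/2}e^{-x/2}$ for $d=1$, and $\psi(x)=x^{-2}(1+\sqrt x)e^{-\sqrt x}$ for $d=2$. For the second formula, write the eigenvalues of $A$ as $e^{\pm\rho}$, so that $dA$ has radial part $\sinh\rho\,d\rho$. Note that $k_\epsilon\uparrow k_0$ as $\epsilon\downarrow0$.

Let $b_u$ minimize $q_u$ over $P$. Restrict the quadratic form $W_u$ to the directions of the smallest face containing $b_u$, and let $\zeta_u$ be the operator norm of its inverse. Set $\zeta_u=0$ at a vertex. We claim that

$$\int k_\epsilon\zeta_u\,dX\le C\epsilon^{-2},\qquad 0\le u\le2\epsilon. \tag{A.8}$$

Integrating out the part of $Y$ orthogonal to the columns of $Z$ turns $k_\epsilon\,dX$ into

$$C\,\psi(\det W_\epsilon)\exp\{-\epsilon z^T(WW_\epsilon)^{-1}z/2\}\,(\det W)^{(m-d-2)/2}\,dW\,dz .$$

The point $b_u$ is interior only for $z\in W_uP$, a set of volume $C\det W_u$. For $d=1$, the left side of (A.8) is thus at most $C\int_0^\infty x^{(m-3)/2}\psi(x+\epsilon)\,dx\le C\epsilon^{-3/2}$.

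For $d=2$, first integrate $\zeta_u$ times the exponential factor over $z$. The interior contributes at most $C\zeta_u\det W_u\le C\operatorname{tr}W_\epsilon$. On an edge with unit outer normal $\mathbf n$, write $z=W_ub+\rho\,\mathbf n$ with $b$ in the edge. The area element is $\zeta_u^{-1}db\,d\rho$. Integration over $\rho$ bounds the contribution of the edge by

$$C(\epsilon\,\mathbf n^TW_\epsilon^{-2}\mathbf n)^{-1/2}\le C\epsilon^{-1/2}(\det W_\epsilon)^{1/2}|\sin2\theta|^{-1/2},$$

where $\theta$ is the angle between $\mathbf n$ and an eigenvector of $W$.

Now $dW$ is a constant times $d(\det W)\,d(\operatorname{tr}W)\,d\theta$. Replace the trace by $x=\det W_\epsilon=\det W+\epsilon\operatorname{tr}W+\epsilon^2$. Then $\operatorname{tr}W_\epsilon\le2x/\epsilon$ and $\epsilon^{-1/2}x^{1/2}\le x^{3/4}/\epsilon$. Integrating over $\theta$ and over $\det W\le x$ bounds the left side of (A.8) by

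$$C\epsilon^{-2}\int_0^\infty x^{(m-2)/2}\psi(x)(x+x^{3/4})\,dx .$$

This integral is finite for $m\ge3$, which proves (A.8).

Put $g_u=q_u(\hat b)-q_u(b_u)$. The path $b_u$ is continuous and piecewise smooth, with $|\dot b_u|\le C\zeta_u$. Also $g_0=0$ and $\dot g_u=|\hat b|^2-|b_u|^2$. Hence $g_u\le Cu\int_0^u\zeta_s\,ds$, and (A.8) gives

$$\int k_\epsilon\,g_{\alpha\epsilon}\le C\alpha^2,\qquad 0<\alpha\le2.$$

Let $\delta$ be a rule whose risk never exceeds that of $\hat b$, and put $e=q_0(\delta)-q_0(\hat b)\ge0$. The integrated risk inequality and the definition of $g_u$ give, respectively,

$$\int k_\epsilon e\le\int k_\epsilon\,\epsilon(|\hat b|^2-|\delta|^2)<\infty,\qquad \epsilon(|\hat b|^2-|\delta|^2)\le\frac{e+g_{\alpha\epsilon}}{\alpha}.$$

Taking $\alpha=2$ and letting $\epsilon\downarrow0$ shows that $\int k_0e<\infty$. For any set $\mathcal A$ with $\int_{\mathcal A}k_0<\infty$, the same inequalities give

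$$\int k_\epsilon e\le C\epsilon\int_{\mathcal A}k_0+\alpha^{-1}\int_{\mathcal A^c}k_0e+C\alpha .$$

Let $\epsilon\downarrow0$, then let $\mathcal A$ exhaust the sample space, and then let $\alpha\downarrow0$. We find that $e=0$ almost everywhere. Since $q_0$ is almost surely strictly convex, $\delta=\hat b$ almost surely. $\square$

### Proof of Theorem 2

Now $d=p-1\ge m\ge9$, and we use $\phi=\operatorname{tr}M/\operatorname{tr}W$.

**Step 1: A row space that exposes enough faces.** Near $0$, the polytope $P$ coincides with its tangent cone $\mathcal C$.

For $c=1$, choose coordinates in which $\mathcal C$ is the positive orthant. Let $\mathcal F$ be the set of its generators $f_k^+=e_k$.

For $c>1$, take the vertex $v=((c+1)/2,\,-(c-1)/2,\,0,\dots,0)^T$. Its feasible directions $w$ are those with $w^T\mathbf 1=0$ and $w_2-w_1\ge\sum_{k\ge3}|w_k|$. We may thus take $\mathcal C=\{b_d\ge\sum_{k<d}|b_k|\}$, with generators $f_k^\pm=e_d\pm e_k$. Let $\mathcal F=\{f_1^+,\dots,f_{d-1}^+,f_2^-,f_3^-\}$.

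In both cases $\mathcal F$ spans $\mathbb R^d$. Put $f_*=f_1^+$. Let $\mathcal T$ consist of the subsets $\{f\}$, $\{f_*,f\}$ and $\{f_*,f,f'\}$ of $\mathcal F$ that contain no pair $f_k^+,f_k^-$.

Consider the row vectors $u$ for which $uf_k^+$, for $k\ge4$, is a polynomial in $k$ of degree at most four. They form a space of dimension at most nine. Enlarge it to a space $\mathcal U$ of dimension $m$.

For each $T\in\mathcal T$, the space $\mathcal U$ contains a vector $u_T$ that vanishes on $T$ and is negative on every other generator of $\mathcal C$. It is defined as follows.

- For $k\le3$, let $u_Tf_k^+$ be $0$ if $f_k^+\in T$, be $-1$ if $f_k^-\in T$, and be $-1/2$ otherwise.
- For $k\ge4$, let $u_Tf_k^+$ be a small negative multiple of $\prod(k-j)^2$, the product being over $j\ge4$ with $f_j^+\in T$.
- If $c>1$, let $u_T(f_k^++f_k^-)=-1$.

So each $T$ generates a face, which we also call $T$.

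The space $\mathcal U$ also contains the vector $u_1$ that equals $-1$ at $f_*$ and $1$ at the other members of $\mathcal F$. Choose $b^\circ$ in the interior of $\mathcal C$ with $u_1b^\circ=0$. Complete $u_1$ to a basis of $\mathcal U$ with $u_jb^\circ=0$ for $j<m$ and $u_mb^\circ=-1$. Let $U_0$ be the matrix with these rows. After multiplication by a positive number, each $u_T$ has coefficient one on $u_m$.

The rows $u_1,\dots,u_{m-1}$ are jointly injective on the span of each $T\in\mathcal T$. Suppose that they annihilate some $b$ in that span. Since $u_Tb=0$, all of $\mathcal U$ annihilates $b$. If $|T|\ge2$, applying $u_{T\setminus\{f\}}$ shows that the coefficient of each $f\ne f_*$ is zero. Applying $u_1$ disposes of the one remaining coefficient.

**Step 2: Coordinates for the data.** For large $t$, put

$$\epsilon=e^{-t},\quad L=\epsilon^{-(2m+2)},\quad a=\operatorname{diag}(L/\epsilon,\,1/\epsilon,\dots,1/\epsilon,\,1),\quad\lambda=(\det a)^{-1/m}.$$

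Parametrize the data by

$$Y=\lambda(\epsilon y,\,s),\qquad Z=\lambda aU,$$

where $y\in\mathbb R^{m-1}$ and $\xi=(s,U)$ lies in a small ball $\Xi$ about $(1,U_0)$. From now on $u_j$ denotes the $j$th row of $U$. Note that $\operatorname{tr}M$ is within constant factors of $\lambda^2L^2\epsilon^{-2}\phi$.

Write $b_T=\epsilon^2z$ and $Z^T(Y-Zb_T)=\lambda^2U^T\nu$. The normal equations say that $z$ lies in the span of $T$, that $\nu^TU$ vanishes on $T$, and that

$$u_1z=\frac{y_1}{L}-\frac{\nu_1}{L^2},\qquad \nu_j=y_j-u_jz\ \ (1<j<m),\qquad \nu_m=s-\epsilon^2u_mz. \tag{A.9}$$

At $\epsilon=1/L=0$ and $U=U_0$, this linear system for $(z,\nu)$ is nonsingular. Indeed, a homogeneous solution has $u_1z=0$ and $0=\nu^TUz=-\sum_{1<j<m}(u_jz)^2$. Step 1 gives $z=0$, and then $\nu=0$. Therefore $(z,\nu)$ is affine in $y$ and smooth in $(\xi,\epsilon,1/L)$ near that point.

For each $T$ we choose a point $y$ at which the limiting solution satisfies $\nu^TU_0=u_T$. If $|T|\ge2$, take $z$ to be a positive combination of $T$ with $u_1z=0$, set $y_1=0$, and read the other $y_j$ from (A.9). If $T=\{f\}$, take $z=0$ and $y_1=u_1f$. The first equation in (A.9) then shows that, nearby and for large $t$, the coefficient of $f$ in $z$ is of exact order $1/L$ and positive.

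By continuity there is a fixed cube $B_T$ with the following property, once $\Xi$ is small and $t$ is large. On $B_T\times\Xi$, the coefficients of $z$ are at least $1/(CL)$, and $\nu^TU$ is negative on all generators outside $T$. There $b_T$ is the unique minimizer over $\mathcal C$. It is $O(\epsilon^2)$, so it is also the unique minimizer over $P$. Lemma 2(c) with $\eta=L^{-3}$ gives

$$|\Psi_T|\le L^3\gamma+L^{-3}\operatorname{tr}M\qquad\text{on }B_T\times\Xi. \tag{A.10}$$

For $|T|\ge2$, each limiting coefficient of $z$ is a nonzero affine function of $y$. Choose a small cube $B_*$ on which all these coefficients are bounded away from zero. Shrinking $\Xi$ and increasing $t$ preserves this for the actual coefficients. Let $B$ be a cube that contains $B_*$ and all the $B_T$.

**Step 3: Counting directions.** Let $\mathcal X_t$ be the set of data with $(y,\xi)\in B\times\Xi$. Suppose that $X$ and $\sigma OX$ both lie in it, with $\sigma>0$ and $O$ orthogonal. Since $U$ has a bounded right inverse, $\sigma a^{-1}Oa$ and its inverse are bounded.

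Hence $1/C\le\sigma\le C$ and $|O_{j1}|\le C/L$ for $j>1$. Such pairs $(\sigma,O)$ have Haar measure at most $CL^{1-m}$. Apply Lemma 2(a) to the orthogonal average of the indicator of $\mathcal X_t$, divided by this bound. Since $dX=\epsilon^{2(m-1)}L^{-1}dy\,d\xi$,

$$\int_{B\times\Xi}\gamma\,dy\,d\xi\le C\epsilon^{-2(m-1)}L^{2-m}\,\mathcal G. \tag{A.11}$$

**Step 4: Extending the first-order conditions.** Choose smooth cutoffs $0\le\chi_i(\xi)\le1$, for $i=1,2,\dots$, with supports $\Xi_i\subset\Xi$. We require that $\chi_{i+1}=1$ within distance $i^{-2}/C$ of $\Xi_i$, and that each derivative of $\chi_i$ is bounded by a constant times a power of $i$. Concentric balls whose radii increase by steps of order $i^{-2}$ provide such cutoffs.

Let $t\in[i,i+1]$. In Steps 4 and 5, integrals are with respect to $dy\,d\xi$ over $B\times\Xi_i$, and $\lesssim$ means an inequality up to a factor $Ci^C$. A *test function* is a smooth function supported in $B\times\Xi_i$, each of whose derivatives is $\lesssim1$.

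For $j<m$,

$$\partial_{y_j}=(\epsilon/s)\big(\mathcal L_{jm}-a_j^{-1}u_m\cdot\nabla_{u_j}\big).$$

The two operators in parentheses commute and annihilate $s$. Powers of the first are controlled by Lemma 2(b). Powers of the second can be moved onto a test function $\chi$ by integration by parts. Thus, for each fixed $k$,

$$\Big|\int\chi\,\partial_{y_j}^kM\Big|\lesssim\epsilon^k\!\int\operatorname{tr}M,\qquad \Big|\int\chi\,\partial_{y_j}^k\phi\Big|+\Big|\int\chi\,\partial_{y_j}^kH\Big|\lesssim\epsilon^k\!\int\phi. \tag{A.12}$$

Lemma 2(b) gives no such control of $G$. We use (A.2) instead, which reads

$$\partial_{y_j}G_l=-\frac{\epsilon}{a_j}\sum_{l'}\frac{\partial M_{l'l}}{\partial U_{jl'}}-\lambda^2\epsilon\, a_jU_{jl}H .$$

One more integration by parts and (A.12) give, for $k\ge1$,

$$\Big|\int\chi\,\partial_{y_j}^kG\Big|\lesssim\epsilon^{k-1}\int\operatorname{tr}M. \tag{A.13}$$

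Fix $k$ with $\epsilon^{k-1}\le L^{-3}$, and fix $T\in\mathcal T$. Let $\mathcal P_j$ be a linear operator, acting in the variable $y_j$, that preserves the moments of orders $0,\dots,k$. We take its range to be spanned by $k+1$ fixed smooth functions supported in the $j$th side of $B_T$.

For a test function $\chi$, the function $\chi^T=\mathcal P_1\cdots\mathcal P_{m-1}\chi$ is a test function supported in $B_T\times\Xi_i$, and

$$\chi-\chi^T=\sum_j(1-\mathcal P_j)\mathcal P_{j+1}\cdots\mathcal P_{m-1}\chi .$$

The $j$th term has vanishing $y_j$-moments of orders below $k$. This remains true after multiplication by an entry of $b_T$, which is affine in $y$. In both cases it is $\partial_{y_j}^k$ of a test function.

Use (A.10) for $\chi^T$, and (A.12) and (A.13) for the difference. For every test function $\chi$ and every $T\in\mathcal T$,

$$\Big|\int\chi\,\Psi_T\Big|\lesssim\mathcal R:=L^3\int\gamma+L^{-3}\int\operatorname{tr}M. \tag{A.14}$$

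**Step 5: The matrix $M$ is nearly proportional to $W$.** Put $\phi^0=f_*^TMf_*/f_*^TWf_*$, $D^0=M-\phi^0W$ and $F^0=G-\phi^0Z^TY$. Then $f_*^TD^0f_*=0$, and the normal equations give

$$\Psi_T=\Pi_T(F^0-\epsilon^2D^0z).$$

On $B_*\times\Xi$, we solve these equations for $F^0$ and $\epsilon^2D^0$ in the following order.

1. The face $\{f_*\}$ determines $f_*^TF^0$.
2. The $f_*$-equation of $\{f_*,f\}$ determines $f_*^TD^0f$.
3. The $f$-equations of $\{f\}$ and $\{f_*,f\}$ determine $f^TF^0$ and $f^TD^0f$. This works because the coefficient of $f$ in $z$ is $O(1/L)$ for the first face and bounded away from zero for the second.
4. The $f$-equation of $\{f_*,f,f'\}$ determines $f^TD^0f'$.
5. For $c>1$, the two excluded pairs are recovered from $f_2^++f_2^-=f_3^++f_3^-$.

So the entries of $F^0$ and $\epsilon^2D^0$ are linear combinations of the entries of the $\Psi_T$. The coefficients, and each of their derivatives, are uniformly bounded.

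Next, $\phi-\phi^0=\operatorname{tr}D^0/\operatorname{tr}W$. The functions $W/\operatorname{tr}W$ and $Z^TY/\operatorname{tr}W$, and each of their derivatives, are also uniformly bounded. With $D$ and $F$ as in Lemma 2(d), (A.14) therefore gives

$$\Big|\int\chi D\Big|+\Big|\int\chi F\Big|\lesssim\epsilon^{-2}\mathcal R \tag{A.15}$$

for test functions supported in $B_*\times\Xi_i$.

Let $\rho(y)$ be a smooth probability density supported in $B_*$, and put $\Phi_i(t)=\int\rho\chi_i\phi$. At fixed $(y,\xi)$,

$$\partial_t\phi=\sum_{j\le m}\theta_j\mathcal L_{jj}\phi+\sum_{j<m}\theta_j'\,y_j\partial_{y_j}\phi,$$

where $\theta_j=\partial_t\log(\lambda a_j)$ and $\theta_j'$ are constants, and $\sum_j\theta_j=0$. By (A.12), the second sum contributes $\lesssim\epsilon\int\phi$ to $|\Phi_i'|$.

For the first sum, multiply (A.1) on the right by $Z^+=\lambda^{-1}U^T(UU^T)^{-1}a^{-1}$, which satisfies $ZZ^+=I$. The sum becomes $-\sum_j\theta_j(\mathcal EZ^+)_{jj}$. In the coordinates $(y,\xi)$, this is $\lambda^{-2}$ times a combination of first derivatives of $D$ and $F$, with smooth and uniformly bounded coefficients. Integration by parts and (A.15) yield

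$$|\Phi_i'(t)|\lesssim\lambda^{-2}\epsilon^{-2}\mathcal R+\epsilon\int\phi .$$

By (A.11) and $\lambda^{-2}\le L\epsilon^{-2}$, the term containing $\gamma$ is at most $CL^{7-m}\mathcal G$. The term containing $\operatorname{tr}M$ is at most $C\epsilon^{-4}L^{-1}\int\phi$. Since $m\ge9$,

$$|\Phi_i'(t)|\lesssim\epsilon\Big(\mathcal G+\int\phi\Big),\qquad t\in[i,i+1]. \tag{A.16}$$

**Step 6: Closing the recursion.** Put $I_i=\Phi_i(i)$. We show that the integral in (A.16) is at most $CI_{i+1}$ for large $i$.

Adding multiples of the last row to the other rows moves $y$ to $0$. It moves $\xi$ by $O(\epsilon^2)$, through a volume-preserving map. At $y=0$, changing $t$ to $i+1$ is left multiplication by a diagonal matrix in a fixed compact subset of $GL_m$. A second row operation moves $y$ to any chosen point of $B_*$.

By Lemma 2(b), these operations change $\phi$ by a bounded factor. Starting from $\Xi_i$, the final $\xi$ lies where $\chi_{i+1}=1$. Integrating over $\xi$ and over both values of $y$ proves the bound.

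Also $\Phi_i(i+1)\le I_{i+1}$, because $\chi_i\le\chi_{i+1}$ and $\phi\ge0$. Integrating (A.16) now gives an $i_0$, independent of the prior, such that

$$I_i\le(1+e^{-i/2})\,I_{i+1}+e^{-i/2}\,\mathcal G,\qquad i\ge i_0 .$$

As $t\to\infty$, $|Z|\to\infty$ uniformly on $B\times\Xi$. The prior is finite, so $I_i\to0$. Iteration gives $I_{i_0}\le C\mathcal G$.

Finally, $I_{i_0}$ is at least the contribution of $\Sigma_0$, which is a fixed positive multiple of $\pi_0$. Lemma 1 applies. The rule it provides belongs to $\mathcal D$, so it agrees with $\hat w$ whenever the minimizer is not unique. $\square$
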